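# A short proof of the variance bounds for multilevel neural simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel neural simulation-based inference trains a conditional density estimator on coupled simulators of increasing fidelity. Its main guarantee, due to Hikida et al. (2025), controls the variance of each correction to the training loss by a Sobolev distance between consecutive simulators. The existing proof differentiates through the simulators and relies on a Poincaré inequality for log-concave measures. In this paper, we give an elementary proof, which integrates the gradient of the log-density along a line segment and applies the Cauchy–Schwarz inequality once. The argument also yields a stronger result: the constants are explicit, Sobolev norms are replaced by $L^4$ norms, the base measure is arbitrary, and the prior needs only a fourth moment.

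## 1 Introduction

Simulation-based inference (SBI) fits models that can be sampled from but whose likelihood cannot be evaluated (Cranmer et al., 2020). Neural SBI does so by training a density estimator on simulated data, and is therefore costly when the simulator is slow. Hikida et al. (2025) reduced this cost by estimating the training loss with multilevel Monte Carlo (MLMC). Many runs of a cheap simulator give a first estimate, and a few seed-matched runs of better simulators remove its bias. Their Theorem 1 shows that these corrections have small variance when consecutive simulators are close.

To our knowledge, the original proof is the only one available. It bounds each variance by derivatives with respect to the parameter and the random seed, using the Poincaré inequality of Bobkov (1999). It must then compare both the Jacobians of two simulators and the gradients of the log-density at their outputs.

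In this paper, we show that comparing the outputs themselves is enough. A single inequality handles every level and gives variance bounds under moment conditions (Theorem 1). These contain the theorem of Hikida et al. (Corollary 2). The tools are classical, and our contribution is to show that they suffice.

## 2 Background

Section 2.1 fixes notation, following Hikida et al. (2025). Section 2.2 describes their estimator and the earlier work on which we draw.

### 2.1 Simulation-based inference

A simulator consists of a base measure $\mathbb U$ and a generator $G_\theta$, which turns a seed $u\sim\mathbb U$ into a data point $G_\theta(u)\in\mathcal X\subseteq\mathbb R^{d_{\mathcal X}}$. The parameter $\theta\in\Theta\subseteq\mathbb R^{d_\Theta}$ has prior $\pi$.

**Neural likelihood and posterior estimation.** Neural likelihood estimation (NLE) fits a density $q_\phi(x\mid\theta)$ with weights $\phi$, and neural posterior estimation (NPE) fits a density $q_\phi(\theta\mid x_{1:m})$. We denote either by $\tilde q_\phi(x_{1:m},\theta)$, with $m=1$ for NLE. Both methods minimise the expectation of $-\log\tilde q_\phi$ over simulated data.

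### 2.2 Multilevel Monte Carlo method

Let $G^0,\dots,G^L$ be generators of increasing fidelity. Write $z=(\theta,u_{1:m})\sim\pi\times\mathbb U^m$ and

$$
f^l_\phi(z):=-\log\tilde q_\phi\big(G^l_\theta(u_1),\dots,G^l_\theta(u_m),\theta\big).
$$

The MLMC estimator of the loss $\mathbb E[f^L_\phi(z)]$ is $\ell_{\mathrm{MLMC}}(\phi):=\sum_{l=0}^Lh_l(\phi)$, where

$$
h_0(\phi):=\frac1{n_0}\sum_{i=1}^{n_0}f^0_\phi(z^0_i),\qquad
h_l(\phi):=\frac1{n_l}\sum_{i=1}^{n_l}\big(f^l_\phi(z^l_i)-f^{l-1}_\phi(z^l_i)\big)\quad(l\ge1),
$$

and the $z^l_i$ are independent copies of $z$.

**Related work.** Bounding a level variance by a second moment, and that by the distance between coupled outputs, is the standard MLMC argument for Lipschitz functionals (Giles, 2008, 2015). Hutzenthaler et al. (2013, Sec. 6) treat functionals whose local Lipschitz constant grows polynomially. Rowbottom et al. (2025) use Lipschitz estimates for multilevel training of neural operators with compactly supported inputs.

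Closest to our proof is Proposition 1 of Polyanskiy and Wu (2016), on the Wasserstein continuity of entropy. They assume linear growth of the gradient of a log-density, and our pointwise estimate (3) is theirs up to the choice of norm. They take its first moment under an optimal coupling, whereas we take its second moment under seed-matched and independent couplings. Within SBI, Vu et al. (2026) recently proved total variation bounds for a different method based on coupled simulators.

## 3 Theory

We write $\|G\|_{L^4}:=(\mathbb E\|G_\theta(u)\|_2^4)^{1/4}$, where $(\theta,u)\sim\pi\times\mathbb U$. The Sobolev norm is $\|G\|_{W^{1,4}}:=(\sum_{|\alpha|\le1}\|D^\alpha G\|_{L^4}^4)^{1/4}$, with weak derivatives in $(\theta,u)$. A distribution is log-concave if it has a density $e^{-\psi}$ with $\psi$ convex, the value $+\infty$ being allowed.

Conditions on $\log\tilde q_\phi$ are understood to hold on the whole Euclidean space or, more generally, on any convex set $\mathcal D$ that almost surely contains the simulated inputs $(x_{1:m},\theta)$ at every level. Hikida et al. do not name a domain in their assumptions. Some such convention is necessary, since their statement fails on general non-convex domains (Appendix B).

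**Theorem 1.** *Fix $\phi$ and assume that:*

- **(B1)** *$M:=(\mathbb E_{\theta\sim\pi}\|\theta\|_2^4)^{1/4}$ is finite.*
- **(B2)** *$\|G^l\|_{L^4}\le S_l<\infty$ for $l=0,\dots,L$.*
- **(B3)** *$\log\tilde q_\phi$ is continuously differentiable and, for some $K_{\mathrm{grow}}(\phi)>0$,*

$$
\|\nabla\log\tilde q_\phi(x_{1:m},\theta)\|_2\le K_{\mathrm{grow}}(\phi)\Big(1+\|\theta\|_2+\sum_{j=1}^m\|x_j\|_2\Big).
$$

*Then, for $l=1,\dots,L$,*

$$
\mathrm{Var}[h_0(\phi)]\le\frac{K_0(\phi)}{n_0}\big(\|G^0\|_{L^4}^4+1\big),\qquad
\mathrm{Var}[h_l(\phi)]\le\frac{K_l(\phi)}{n_l}\|G^l-G^{l-1}\|_{L^4}^2,
\tag{1}
$$

*where*

$$
\begin{aligned}
K_0(\phi)&=2K_{\mathrm{grow}}(\phi)^2(1+M+m)^4,\\
K_l(\phi)&=m^2K_{\mathrm{grow}}(\phi)^2\big(1+M+m\max\{S_{l-1},S_l\}\big)^2.
\end{aligned}
\tag{2}
$$

The proof is in Appendix A.1. Assumption (B1) allows multimodal priors, and nothing is required of $\mathbb U$. Assumption (B2) allows discontinuous generators, such as those with accept–reject steps. Assumption (B3) is the original condition on the density estimator with the Lipschitz requirement on its gradient removed. The first consequence is the original theorem.

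**Corollary 2** (Hikida et al., 2025, Theorem 1)**.** *Fix $\phi$ and assume that:*

- **(A1)** *$\pi$ and $\mathbb U$ are log-concave.*
- **(A2)** *$\|G^l\|_{W^{1,4}}\le S_l<\infty$ for $l=0,\dots,L$.*
- **(A3)** *(B3) holds, and $\nabla\log\tilde q_\phi$ is locally Lipschitz with constant $K_{\mathrm{Lip}}(\phi)$.*

*Then the constants in (2), which do not involve $n_0,\dots,n_L$, are finite, and for $l=1,\dots,L$,*

$$
\mathrm{Var}[h_0(\phi)]\le\frac{K_0(\phi)}{n_0}\big(\|G^0\|_{W^{1,4}}^4+1\big),\qquad
\mathrm{Var}[h_l(\phi)]\le\frac{K_l(\phi)}{n_l}\|G^l-G^{l-1}\|_{W^{1,4}}^2 .
$$

The proof is in Appendix A.2. As in the original, $K_0(\phi)$ does not depend on the generators, and $K_l(\phi)$ depends on them only through $S_{l-1}$ and $S_l$. The Poincaré constant and $K_{\mathrm{Lip}}(\phi)$ no longer appear.

Since the levels are independent, summing (1) also bounds $\mathrm{Var}[\ell_{\mathrm{MLMC}}(\phi)]$. A low-fidelity simulator therefore gives a low-variance correction as soon as its outputs are accurate in $L^4$, however inaccurate its derivatives are. The same argument applies to the gradient of the loss (Appendix A.3).

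## 4 Conclusion

The variance bounds for multilevel neural SBI follow from fourth moments and linear growth of the gradient of the log-density. No functional inequality or derivative of a simulator is needed.

Like the original result, ours concerns fixed weights $\phi$ and does not bound the error of the trained posterior. It also uses the convex domain fixed in Section 3. A log-density given only on a non-convex set is covered when it extends to a function satisfying (B3) on a convex set, and this extension need not be normalised.

---

# Supplemental Material

Appendix A proves the results of Section 3. Appendix B explains why a condition on the domain is needed, and is not used in the proofs.

## A Proof of theoretical results

### A.1 Proof of Theorem 1

*Proof.* Write $F:=-\log\tilde q_\phi$ and $K:=K_{\mathrm{grow}}(\phi)$. For $v=(x_{1:m},\theta)$, define the norm $|v|:=\|\theta\|_2+\sum_j\|x_j\|_2$, which dominates $\|v\|_2$. For a random vector $V$, put $N(V):=(\mathbb E|V|^4)^{1/4}$. We derive one inequality and apply it twice.

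For $v,w\in\mathcal D$, integrating along the segment from $w$ to $v$ and using (B3) gives

$$
|F(v)-F(w)|\le\int_0^1K\big(1+t|v|+(1-t)|w|\big)\,|v-w|\,dt
=K\Big(1+\frac{|v|+|w|}2\Big)|v-w|.
\tag{3}
$$

Let $V,W$ be random vectors in $\mathcal D$ with $N(V),N(W)\le a$. Squaring (3), taking expectations, and applying the Cauchy–Schwarz inequality and the triangle inequality in $L^4$, we obtain

$$
\mathbb E\big[(F(V)-F(W))^2\big]\le K^2(1+a)^2\,N(V-W)^2.
\tag{4}
$$

Taking $W$ constant shows that $F(V)$ is square-integrable whenever $N(V)<\infty$.

Now set $V^l:=(G^l_\theta(u_1),\dots,G^l_\theta(u_m),\theta)$, so that $f^l_\phi(z)=F(V^l)$. Each pair $(\theta,u_j)$ has law $\pi\times\mathbb U$, and the $\theta$-component of $V^l-V^{l-1}$ is zero. The triangle inequality in $L^4$ therefore gives

$$
N(V^l)\le M+m\|G^l\|_{L^4},\qquad N(V^l-V^{l-1})\le m\|G^l-G^{l-1}\|_{L^4}.
$$

For $l\ge1$, apply (4) to $V^l$ and $V^{l-1}$ with $a=M+m\max\{S_{l-1},S_l\}$. Since a variance is at most a second moment,

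$$
n_l\mathrm{Var}[h_l(\phi)]=\mathrm{Var}\big[F(V^l)-F(V^{l-1})\big]\le K^2(1+a)^2m^2\|G^l-G^{l-1}\|_{L^4}^2 .
$$

For $l=0$, apply (4) to $V^0$ and an independent copy $W$, with $a=M+m\|G^0\|_{L^4}$. Since $N(V^0-W)\le2a$,

$$
n_0\mathrm{Var}[h_0(\phi)]=\tfrac12\mathbb E\big[(F(V^0)-F(W))^2\big]\le2K^2(1+a)^4\le2K^2(1+M+m)^4\big(\|G^0\|_{L^4}^4+1\big).
$$

The last step uses $1+a\le(1+M+m)\max\{1,\|G^0\|_{L^4}\}$. $\square$

### A.2 Proof of Corollary 2

*Proof.* By definition, $\|\cdot\|_{L^4}\le\|\cdot\|_{W^{1,4}}$. Hence (A2) implies (B2), and (1) implies the stated bounds. Assumption (A3) contains (B3). Finally, (A1) implies (B1) because log-concave densities decay exponentially. $\square$

The last fact is classical (see Saumard and Wellner, 2014), and the original proof also relies on it for the moments of $\pi$. We recall the usual argument for completeness.

Let $e^{-\psi}$ be the density, and choose $c$ such that the convex set $\{\psi\le c\}$ has positive volume. This set contains a ball, which we may translate to be centred at $0$. The convex set $\{\psi\le c+1\}$ contains that ball and has volume at most $e^{c+1}$. It therefore lies in some $\{\|\theta\|_2<R\}$, as otherwise it would contain cones of arbitrarily large volume. For $r=\|\theta\|_2\ge R$, convexity gives

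$$
c+1\le\psi(R\theta/r)\le(1-R/r)\,c+(R/r)\,\psi(\theta),
$$

and so $\psi(\theta)\ge c+\|\theta\|_2/R$.

### A.3 Extension of Theorem 1 to the gradient

Appendix A.1 uses no property of $F$ beyond (B3). Suppose that $\partial_{\phi_j}\log\tilde q_\phi$ satisfies (B3) in place of $\log\tilde q_\phi$, with constant $K^j_{\mathrm{grow}}(\phi)$. Taking $F=-\partial_{\phi_j}\log\tilde q_\phi$ then proves (1) for $\partial_{\phi_j}h_0(\phi),\dots,\partial_{\phi_j}h_L(\phi)$, with $K^j_{\mathrm{grow}}(\phi)$ in (2). Together with Appendix A.2, this recovers Theorem 3 of Hikida et al. (2025).

## B The role of the domain

We show that Corollary 2 is false if (A3) is imposed only on an arbitrary open set $\mathcal X^m\times\Theta$. Both examples use NLE, a standard Gaussian prior and $\mathbb U=\mathrm{Exp}(1)$, so (A1) holds.

**The variance can be infinite.** Take $\mathcal X=(0,\infty)\setminus\mathbb N$ and $q_\phi(x\mid\theta)\propto\exp(-e^{\lfloor x\rfloor/2})$. Let $G^0_\theta(u)=u$, redefined as $1/2$ on the null set $\mathbb N$. Then $\|G^0\|_{W^{1,4}}<\infty$, and $\nabla\log q_\phi=0$ on $\mathcal X\times\Theta$. Up to an additive constant, $f^0_\phi=e^{\lfloor u\rfloor/2}$. This has finite mean, but its second moment is $\sum_{k\ge0}(1-e^{-1})=\infty$.

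**Connected domains and smooth generators do not give uniform constants.** Take the U-shaped set

$$
\mathcal X=\big(\mathbb R\times(-2,2)\big)\setminus\big([0,\infty)\times[-\tfrac12,\tfrac12]\big),
$$

and let $q_\phi\propto e^{-F}$ on $\mathcal X$, where $F(s,t)=s^2+s_+^2\mathbf 1\{t>0\}$ and $s_+=\max\{s,0\}$. A subset of $\mathcal X$ of diameter less than one meets at most one arm of the U. On such a subset, $F$ equals either $s^2$ or $s^2+s_+^2$. Hence (A3) holds on $\mathcal X\times\Theta$, with both constants equal to $4$.

Choose smooth $b,c:\mathbb R\to[0,1]$ supported in $(0,1)$, with $b\not\equiv0$ and $c=1$ on the support of $b$. For $R\ge1$, put $y=u-4\log R$ and

$$
G^0_\theta(u)=\big(Rb(y)-1,\,-c(y)\big),\qquad G^1_\theta(u)=\big(Rb(y)-1,\;c(y)\big).
$$

Both generators take values in $\mathcal X$. On $(0,1)$, the variable $y$ has density $R^{-4}e^{-y}$. Thus (A2) holds with $S_0,S_1$ independent of $R$, and $\|G^1-G^0\|_{W^{1,4}}=O(1/R)$.

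However, $f^1_\phi-f^0_\phi=(Rb(y)-1)_+^2$ has mean at most $R^{-2}$ and second moment

$$
\int_0^1\big(b(y)-R^{-1}\big)_+^4e^{-y}\,dy\;\longrightarrow\;\int_0^1b(y)^4e^{-y}\,dy>0\qquad(R\to\infty).
$$

No constant $K_1(\phi)$ depending on the generators only through $S_0,S_1$ can therefore exist.

This example also locates where the original proof needs a condition on the domain. That proof bounds an expectation conditional on the two outputs being far apart by an unconditional expectation, which is not valid in general. On a convex domain the step can be avoided, because a gradient that is locally Lipschitz with a fixed constant is then globally Lipschitz.
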